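\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Exact advantage of discontinuous weight selection in ReLU networks without reused subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uniform approximation of Lipschitz functions on a segment by tree-like ReLU networks, in which the input may be read many times but every computed value is used once. With $W$ weights and unrestricted depth, the optimal error is shown to have the exact order $1/(W\ln W)$, and depth of order $\ln\ln W$ is necessary and sufficient to attain it. Thus the logarithmic advantage of discontinuous weight selection, first obtained by reusing cached subnetworks, needs no reuse. It cannot be improved, at any depth, while the number of reused units on each path stays bounded. This follows from a new bound on the VC dimension, which for trees of any depth is $O(W\ln W)$.

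\medskip
\noindent
{\bf Keywords: } ReLU networks; Discontinuous weight selection; Formulas; VC dimension
\end{abstract}

\section{Introduction}
The accuracy of a parametric approximation depends on whether its parameters are allowed to jump as the approximated function varies. The basic example is the set $B$ of functions $f:[0,1]\to[-1,1]$ with Lipschitz constant at most 1. Here the benchmark is the following case of a theorem of DeVore, Howard and Micchelli \cite[Theorem 4.2]{dhm}. Throughout, $c$ and $C$ are positive constants, absolute unless stated otherwise.

\begin{theor}\label{th:dhm}
If $\psi:B\to\mathbb R^W$ is continuous and $\eta:\mathbb R^W\to L^\infty([0,1])$ is arbitrary, then $\sup_{f\in B}\|f-\eta(\psi(f))\|_\infty\ge c/W$.
\end{theor}

Linear interpolation attains this order. Yarotsky \cite{y16,y17} showed that ReLU networks with $W$ discontinuously selected weights achieve the error $O(1/(W\ln W))$. His construction keeps a cache of small subnetworks, each serving many intervals, in the manner of Shannon's synthesis of circuits \cite{shannon}. Bit extraction \cite{bmm} later gave the optimal rate $W^{-2}$ for unrestricted networks \cite{y18}, and the rate $(M^2N^2\ln M)^{-1}$ for width $M$ and depth $N$ \cite{syz}; see \cite{nagler} for the extension to all H\"older classes.

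All these constructions send some computed values to several places. For Boolean functions such reuse is indispensable. A table of $n$ bits can be implemented by a circuit of size $O(n/\ln n)$, but for most tables a formula must have size at least $cn/\ln\ln n$ \cite{rs}. We ask how much of the advantage of discontinuous weight selection is due to reuse.

A \emph{network} is a directed acyclic graph of input units and computation units, with one output unit to which all units lead. A computation unit returns either $\sum_k w_kx_k+h$ or $\sigma(\sum_k w_kx_k+h)$, where $\sigma(x)=\max(0,x)$. The weights $w_k,h$ are arbitrary real numbers, and their number is the \emph{size} of the network. The \emph{depth} is the largest number of ReLU units on a path.

We call a computation unit \emph{shared} if it has more than one outgoing connection. Inputs can be read freely and never count as shared. The \emph{reuse level} is the largest number of shared units on a path, and a network of reuse level 0 is a \emph{tree}. The shallow adaptive network of \cite{y17} has reuse level 1. The networks attaining the rate $W^{-2}$ in \cite{y18} have reuse level of order $W$.

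For an architecture $\mathcal A$ with one input, let $\eta_{\mathcal A}$ send the weights to the implemented function. Set
$$d_{\rm all}(W,L,\rho)=\inf_{\mathcal A}\,\inf_{\psi}\,\sup_{f\in B}\|f-\eta_{\mathcal A}(\psi(f))\|_\infty,$$
where $\mathcal A$ has size at most $W$, depth at most $L$ and reuse level at most $\rho$, and $\psi$ is any weight selection. Requiring $\psi$ to be continuous defines $d_{\rm cont}(W,L,\rho)$. We always assume that $W\ge2$, $1\le L\le\infty$ and $0\le\rho<W$.

Linear interpolation is implemented by a tree of depth 1, so $d_{\rm cont}\asymp1/W$ for all $L$ and $\rho$. The general VC dimension bounds $O(W^2)$ \cite{gj} and $O(WL\ln W)$ \cite{bhlm} place $d_{\rm all}(W,\infty,0)$ between $c/W^2$ and $C/W$. Our main result finds its order.

\begin{theor}\label{th:tree}
$$\frac{c}{W\min\big((3/2)^{L},\ln W\big)}\le d_{\rm all}(W,L,0)\le\frac{C}{W\min\big((3/2)^{L/2},\ln W\big)}.$$
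\end{theor}

So the rate of \cite{y17} is exactly the optimal rate of networks that reuse nothing:

\begin{corol}
$$\frac{d_{\rm all}(W,\infty,0)}{d_{\rm cont}(W,\infty,0)}\asymp\frac1{\ln W}.$$
For trees, an advantage of this order is attained at depth $2\log_{3/2}\ln W+O(1)$ and requires depth at least $\log_{3/2}\ln W-O(1)$.
\end{corol}

The lower bound rests on an estimate of the VC dimension in which the depth does not appear. Recall that the VC dimension of an architecture is the largest number of input points on which the indicator of a positive output can be prescribed arbitrarily by choosing the weights. Put
$$\Lambda=(\rho+1)\ln\frac{eW}{\rho+1},$$
and note that $\Lambda\ge\ln(eW)$. By the \emph{decoder} we mean the set of connections lying on paths that start at shared units.

\begin{theor}\label{th:vc}
An architecture of size at most $W$ and reuse level at most $\rho$, with any depth and any number of inputs, has VC dimension at most $CW\Lambda\ln(\rho+2)$. If the weights of the decoder are held fixed, the bound is $CW\Lambda$.
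\end{theor}

For trees this is $O(W\ln W)$, and Theorem \ref{th:tree} shows that this order is attained even with one input. The closest earlier result known to us is that of Schmitt \cite{schmitt}, who found the same order for trees of threshold and linear units that read each input once. A threshold unit passes on one bit, whereas a ReLU unit passes on a real number depending on all the weights below it, so a different count is needed. For the comparison of circuits and formulas as tools of approximation, see also Gashkov \cite{gashkov}.

Theorem \ref{th:vc} also measures what reuse can add.

\begin{theor}\label{th:reuse}
$$\frac{c}{W\Lambda\ln(\rho+2)}\le d_{\rm all}(W,\infty,\rho)\le\frac{C}{W\Lambda}.$$
The upper bound is attained with at most $\rho$ shared units in the whole network, and with decoder weights independent of $f$. Among selections whose decoder weights are independent of $f$, the order $1/(W\Lambda)$ is optimal.
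\end{theor}

Hence boundedly nested caches cannot improve the rate $1/(W\ln W)$, however many of them there are and however deep the network is. The rate $W^{-1-\alpha}$, $0<\alpha\le1$, requires reuse level at least $W^{\alpha-o(1)}$. We leave two gaps open: the factor 2 in the depth in Theorem \ref{th:tree}, and the factor $\ln(\rho+2)$ when $\rho$ grows and the decoder depends on $f$.

The exact order for trees extends to several variables.

\begin{theor}\label{th:dim}
For functions $f:[0,1]^\nu\to[-1,1]$ that are 1-Lipschitz in the maximum norm, the optimal uniform error of tree architectures of size at most $W$ and unrestricted depth has order $(W\ln W)^{-1/\nu}$, with constants depending on $\nu$.
\end{theor}

The following sections prove Theorems \ref{th:tree}--\ref{th:dim} in turn; the proof of Theorem \ref{th:vc} is independent of the others. The constructions borrow the iteration of a sawtooth from Telgarsky \cite{telgarsky} and the grouping of equal columns of a table from Lupanov \cite{lupanov}. The upper bounds in Theorems \ref{th:reuse} and \ref{th:dim} adapt the constructions of \cite{y17,y18}. The lower bounds use the balancing of formulas of Spira \cite{spira} and Brent \cite{brent}, Warren's idea of counting sign patterns through components of algebraic sets \cite{warren}, and the passage from VC dimension to approximation error in \cite{y16}.

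\section{Proof of Theorem \ref{th:tree}}\label{sec:tree}

There are four steps. We first show that a tree can oscillate many more times than it has weights. We then use this to implement any row of teeth with heights 0 and 1, and expand a Lipschitz function in such rows. The last step gives the lower bounds.

A continuous piecewise linear function with $k$ breakpoints is an affine function plus a combination of $k$ shifted ReLUs. It is therefore implemented by a tree of size $O(k+1)$ and depth 1. Applying it to the output of another tree takes $k+1$ copies of that tree.

\paragraph{Step 1: Three linear pieces from two copies.}
Let
$$s(y)=3y-2+6\,\sigma\Big(\frac13-\sigma\Big(y-\frac13\Big)\Big).$$
This function takes the values $0,1,0,1$ at $y=0,\frac13,\frac23,1$ and is linear in between. Its $j$-th iterate $s_j$ maps each of the $3^j$ intervals $[t3^{-j},(t+1)3^{-j}]$ affinely onto $[0,1]$. The variable $y$ occurs only twice in the expression for $s$. Hence $s_j$ is implemented by a tree of size $O(2^j)$ and depth $2j$.

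\paragraph{Step 2: Combs.}
Let $\phi(t)=2\sigma(t)-4\sigma(t-\frac12)+2\sigma(t-1)$ be the tooth of height 1 supported on $[0,1]$. For $z\in\{0,1\}^n$ define the \emph{comb}
$$\Phi_z(x)=\sum_{t=0}^{n-1}z_t\,\phi(x-t),\qquad x\in[0,n].$$

\begin{lemma}\label{lm:comb}
For all positive integers $n,m$ there is a tree architecture of size $O(n/m+2^{8m})$ and depth at most $2\log_{3/2}m+6$ that approximates every comb $\Phi_z$, $z\in\{0,1\}^n$, with arbitrarily small uniform error.
\end{lemma}

The idea is to arrange the bits in tables with $m$ rows. One stored number, the index of a column, will position all the teeth of that column. The subtree describing the content of the column will be built anew for every use, and Step 1 makes this affordable.

\begin{proof}
If $n<2^{8m}$, implement the comb directly. Assume $n\ge2^{8m}$. Let $j\ge0$ be the least integer with $(3/2)^j\ge m$, and put $G=3^j$ and $q=\lceil n/(Gm)\rceil$. Then $G\le3m^3$, so $G^2m2^m\le 9m^72^m\le2^{8m}$. Consequently
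\begin{equation}\label{eq:param}
m2^j\le G,\qquad q\ge G2^m,\qquad qG\le 2n/m.
\end{equation}

Pad $z$ with zeros to length $Gmq$, and divide $[0,Gmq]$ into $G$ blocks of length $mq$. The function
$$y(x)=mq\,s_j\Big(\frac{x}{Gmq}\Big)$$
maps each block isometrically onto $[0,mq]$. We say that a cell $[t,t+1]$ lies in row $a\in\{0,\dots,m-1\}$ and column $b\in\{0,\dots,q-1\}$ of its block if $y$ maps it onto $[aq+b,aq+b+1]$. The bits $z_t$ of the cells in one column of one block form a vector $\gamma\in\{0,1\}^m$, the \emph{type} of this column.

Fix a small $\delta>0$ and call $x$ \emph{regular} if $\dist(x,q\mathbb Z)\ge\delta$. We use two kinds of continuous piecewise linear functions.
\begin{enumerate}
\item For a type $\gamma$, the function $u_\gamma(y)$ has at most $2m$ breakpoints and equals $\gamma_a\cdot(y-aq)$ on $[aq+\delta,(a+1)q-\delta]$, for $a=0,\dots,m-1$.
\item For integers $b_1,\dots,b_G\in\{0,\dots,q\}$, the function $v(x)$ has at most $2G$ breakpoints and equals $b_g$ at the regular points of block $g$.
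\end{enumerate}
Consider the expression
\begin{equation}\label{eq:module}
\phi\big(u_\gamma(y(x))-v(x)\big).
\end{equation}
At the regular points of block $g$ it vanishes if $b_g=q$. If $b_g<q$, it equals the sum of the teeth over the cells in column $b_g$ and in the rows with $\gamma_a=1$. Thus \eqref{eq:module} reproduces one chosen column of type $\gamma$, or none, in every block. It is implemented by a tree of depth $2j+2$ and size $O(m2^j+G)=O(G)$, whose architecture does not depend on $\gamma$ or on the $b_g$.

Let $N_{g,\gamma}$ be the number of columns of type $\gamma$ in block $g$. At the regular points, $\Phi_z$ is a sum of
$$\kappa(z)=\sum_\gamma\max_g N_{g,\gamma}$$
expressions \eqref{eq:module}. For uniformly random $z$, each $N_{g,\gamma}$ is binomial with mean $\mu=q2^{-m}\ge G$, so
$$\mathbb E\max_gN_{g,\gamma}\le\mu+\Big(\sum_g\operatorname{Var}N_{g,\gamma}\Big)^{1/2}\le\mu+\sqrt{G\mu}\le2\mu .$$
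Therefore $\mathbb E\kappa\le2q$.

Now let $z$ be arbitrary. Take a uniformly random $z'\in\{0,1\}^{Gmq}$ and let $z''=z+z'$ modulo 2. Then $z''$ is also uniform, so $\kappa(z')+\kappa(z'')\le4q$ for some choice of $z'$. Adding zero terms, we obtain sums $F',F''$ of $4q$ expressions \eqref{eq:module} each, which agree with $\Phi_{z'},\Phi_{z''}$ at the regular points. Put
$$F(x)=\min\big(|F'(x)-F''(x)|,\ 2\dist(x,q\mathbb Z)\big).$$
We have $\Phi_z=|\Phi_{z'}-\Phi_{z''}|$ and $\Phi_z(x)\le2\dist(x,q\mathbb Z)$. So $F=\Phi_z$ at the regular points, and elsewhere both functions lie in $[0,2\delta]$.

The absolute value and the minimum take a bounded number of copies and add 2 to the depth. The distance function has $O(Gm)$ breakpoints on $[0,Gmq]$. By \eqref{eq:param}, the resulting tree has size $O(qG)=O(n/m)$, and its depth is $2j+4\le2\log_{3/2}m+6$.
\end{proof}

\paragraph{Step 3: Expansion in combs.}
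For $f\in B$ and a positive integer $n$, let $g$ be the piecewise linear function with the nodes
\begin{equation}\label{eq:g}
g\Big(\frac tn\Big)=\frac1n\Big\lfloor nf\Big(\frac tn\Big)\Big\rfloor,\qquad t=0,\dots,n.
\end{equation}
Its slopes belong to $\{-1,0,1\}$, and $\|f-g\|_\infty\le2/n$. For $n=2^J$ it has the Faber--Schauder expansion
$$g(x)=g(0)+(g(1)-g(0))x+\sum_{i=0}^{J-1}\sum_{t=0}^{2^i-1}c_{it}\,\phi(2^ix-t).$$
Here $c_{it}$ is the value of $g$ at the midpoint of $[t2^{-i},(t+1)2^{-i}]$ minus the mean of its values at the endpoints. So $2^{J+1}c_{it}$ is an integer of absolute value at most $2^{J-i}$.

Writing the positive and negative parts of these integers in binary, we represent level $i$ as a linear combination of $2(J-i+1)$ rescaled combs of length $2^i$. By Lemma \ref{lm:comb}, $g$ is approximated arbitrarily well by a tree of depth at most $2\log_{3/2}m+6$, with an architecture independent of $f$. Its size is
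$$O\Big(\sum_{i=0}^{J-1}(J-i+1)\Big(\frac{2^i}m+2^{8m}\Big)\Big)=O\Big(\frac{2^J}m+J^22^{8m}\Big).$$
For $m\le J/16$ this is at most $C_12^J/m$, with an absolute constant $C_1$.

Take $m=\lfloor c_1\min((3/2)^{L/2},\ln W)\rfloor$ with a small constant $c_1$. If $m=0$, the minimum is bounded, and the claim follows from $d_{\rm all}\le C/W$. Otherwise let $J$ be the largest integer with $C_12^J\le Wm$. For sufficiently small $c_1$ we have $J\ge\ln W\ge16m$, and the depth is at most $L$. Hence $d_{\rm all}(W,L,0)\le2^{1-J}\le4C_1/(Wm)$, which is the upper bound.

\paragraph{Step 4: Lower bounds.}
We use the $2^n$ functions in $B$ that equal $\pm\dist(x,\frac1n\mathbb Z)$, with a separate sign on each of the $n$ cells of the grid. If an architecture approximates all of them with error less than $1/(2n)$, it realizes all choices of signs at the midpoints of the cells. So an architecture of VC dimension $V$ has
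\begin{equation}\label{eq:vcerr}
\text{worst-case error on }B\ \ge\ \frac1{2(V+1)}.
\end{equation}
Theorem \ref{th:vc} with $\rho=0$ now gives $d_{\rm all}(W,L,0)\ge c/(W\ln W)$.

Next, let $u$ be a continuous piecewise linear function on $\mathbb R$ with $p$ breakpoints, and let $\{u<0\}$ have $k$ bounded components. There is a breakpoint inside each of these components and between any two consecutive ones, so $p\ge2k-1$. Passing to $\sigma(u)$ erases at least one breakpoint and creates at most two for each bounded component. It creates at most one for each unbounded component. Thus $\sigma(u)$ has at most $p+k+2\le\frac32p+3$ breakpoints.

Under linear combinations the numbers of breakpoints at most add up. By induction, a tree with $U$ ReLU units and depth at most $L$ has at most $3U(3/2)^L$ breakpoints. For $n=\lfloor3W(3/2)^L\rfloor+1$, a tree of size at most $W$ is therefore affine on some cell of the grid. There it deviates from $\dist(x,\frac1n\mathbb Z)$ by at least $1/(4n)$. This proves the remaining lower bound.

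\section{Proof of Theorem \ref{th:vc}}

At a fixed input, we view the output as a function of the weights. We write this function as a formula, reduce the height of the formula to the logarithm of its size, and count sign patterns. The usual count loses a factor $W^{cW}$ per layer, which would give only $O(W\ln^2W)$ even for balanced trees. Step 3 replaces this factor by $C^W$ when $\rho$ is bounded.

A \emph{formula of degree $\Delta$} is a rooted tree whose leaves are polynomials of degree at most $\Delta$ in $\theta\in\mathbb R^W$, where $\Delta\ge1$. Each inner node is a sum of two arguments, a negation, or an application of $\sigma$. The size of a formula is its number of nodes. Its height is the largest number of edges on a path from the root to a leaf.

\paragraph{Step 1: Unfolding the network.}
Let a computation unit have a single outgoing connection, with weight $w$. Multiply the incoming weights and the bias of this unit by $|w|$, and replace $w$ by its sign (by 1 if $w=0$). Since $\sigma$ is positively homogeneous, the implemented function is unchanged. Proceeding from the output towards the inputs, we make all such weights equal to $\pm1$.

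Write the weight of each connection leaving a shared unit as $\pm\theta_k$ with $\theta_k\ge0$. Let the biases and the weights of the connections leaving inputs be further coordinates of $\theta$, and add unused coordinates so that $\theta\in\mathbb R^W$. The network is then described by $\theta$ and one of at most $2^W$ choices of signs.

Fix the signs and an input $x$. Unfold the network by making one copy of each unit for each path from it to the output. Then move the nonnegative factors $\theta_k$ down to the leaves, again by homogeneity. Each leaf collects at most $\rho$ such factors, so the output becomes a formula of degree $\rho+1$.

A path from a given unit to the output is determined by the set of its connections that leave shared units. The size $S$ of the formula therefore satisfies
\begin{equation}\label{eq:size}
S\le CW\sum_{i=0}^\rho\binom Wi\le CWe^{\Lambda},\qquad\text{so}\quad\ln S=O(\Lambda).
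\end{equation}
If the decoder weights are fixed, they remain fixed after the normalization, because they are multiplied only by absolute values of other decoder weights. The factors moved to the leaves are then constants, and the formula has degree 1.

\paragraph{Step 2: Balancing.}
\begin{lemma}\label{lm:bal}
Let $F$ be a formula of size $S$ and degree $\Delta$, and let $\Theta\subset\mathbb R^W$ be finite. Then $F$ agrees on $\Theta$ with a formula of degree $\Delta$ and height $O(\ln(2S))$.
\end{lemma}
\begin{proof}
We use induction on $S$ and may assume $S\ge12$. Take a smallest subformula $Z$ of size at least $S/3$. It has at most two arguments, so its size is at most $2S/3+1\le3S/4$.

Let $F[z]$ be the formula $F$ with $Z$ replaced by the constant $z$. Let $H$ be obtained from $F[0]$ by omitting the $\sigma$-nodes on the path from this constant to the root. Both formulas have size at most $2S/3+1$. Put $\varepsilon=(-1)^k$, where $k$ is the number of negations on the path.

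Let $\pi_I$ denote the nearest-point projection onto a closed interval $I$, which may be unbounded or a single point. We have
$$\pi_I(t)+b=\pi_{I+b}(t+b),\qquad-\pi_I(t)=\pi_{-I}(-t),\qquad\sigma(\pi_I(t))=\pi_{\sigma(I)}(t).$$
Applying these identities along the path, starting with $I=\mathbb R$, gives $F[z]=\pi_I(\varepsilon z+H)$, where $I$ depends on $\theta$ but not on $z$.

If $t_-\le t\le t_+$, then $\pi_I(t)$ is the median of $\pi_I(t_-)$, $\pi_I(t_+)$ and $t$. This is checked by considering $t$ to the left of $I$, in $I$, and to the right of $I$. Hence, for $K\ge\max_\Theta|Z|$,
$$F=\med\big(F[-K],\,F[K],\,\varepsilon Z+H\big)\qquad\text{on }\Theta.$$
The median is expressed through maxima and minima, and so by a formula of bounded height with repeated arguments. It remains to apply the induction hypothesis to $F[-K]$, $F[K]$, $Z$ and $H$, each of size at most $3S/4$.
\end{proof}

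\paragraph{Step 3: Counting sign patterns.}
The idea is that, in general position, at most $W$ ReLUs are at their thresholds simultaneously. This lets us deal with only $W$ subformulas at a time, and these have only $2W$ arguments.

\begin{lemma}\label{lm:count}
Let $F_1,\dots,F_n$, $n\ge W$, be formulas of degree $\Delta$ and height at most $h$. The number of vectors in $\{-1,1\}^n$ of the form $(\sgn F_i(\theta))_{i=1}^n$ is at most
$$(en/W)^W(72\Delta)^{W(h+2)}.$$
\end{lemma}
\begin{proof}
Regard the formulas as disjoint trees and put an extra $\sigma$-node on top of each. Replace the operation at every $\sigma$-node $v$ by $t\mapsto\sigma(t+\beta_v)$, and let $a_v(\theta)$ be the resulting argument $t+\beta_v$. The vectors to be counted are realized at finitely many points $\theta$. So, if the constants $\beta_v$ are small, they all remain sign vectors of the arguments at the top nodes.

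A \emph{forest} is a set of pairwise disjoint subformulas. Its \emph{pattern} at $\theta$ is the vector of signs $\sgn a_v(\theta)\in\{-1,0,1\}$ over all its $\sigma$-nodes. Let $N(\mathcal F)$ be the number of patterns of a forest $\mathcal F$ as $\theta$ ranges over $\mathbb R^W$.

For a set $A$ of $\sigma$-nodes of a forest, let $p_{A,v}$ be obtained from $a_v$ by replacing $\sigma$ with the identity at the nodes of $A$ and with zero at all other nodes. This is a polynomial of degree at most $\Delta$. Induction from the leaves shows that, with $v$ ranging over the $\sigma$-nodes of the forest,
\begin{equation}\label{eq:pieces}
\{v:a_v(\theta)>0\}=A\quad\Longleftrightarrow\quad\{v:p_{A,v}(\theta)>0\}=A,
\end{equation}
and that in this case $a_v(\theta)=p_{A,v}(\theta)$ for all $v$.

We first choose the $\beta_v$ so that at most $W$ of the functions $a_v$ vanish at any point. Let $J$ be a set of $W+1$ $\sigma$-nodes disjoint from $A$. The polynomials $p_{A,v}-\beta_v$, $v\in J$, do not depend on $(\beta_v)_{v\in J}$. They define a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$, whose image has measure zero. By Fubini's theorem, for almost all $\beta$ the polynomials $p_{A,v}$, $v\in J$, have no common zero. There are finitely many pairs $A,J$, so almost every small $\beta$ has the required property.

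We claim that for every forest $\mathcal F$ consisting of at least $W$ formulas,
\begin{equation}\label{eq:key}
N(\mathcal F)\le(6\Delta)^W\sum_{\mathcal F'\subset\mathcal F,\ |\mathcal F'|=W}N(\mathcal F').
\end{equation}
Call a pattern of $\mathcal F$ \emph{minimal} if no other pattern arises from it by replacing some signs with zeros. Every pattern can be reduced to a minimal one by such replacements. A minimal pattern has at most $W$ zeros, so it arises from at most $3^W$ patterns.

Let $\tau$ be a minimal pattern, with set of zeros $J$ and set of positive entries $A$. Let $X_\tau$ be the set of points with pattern $\tau$, and put
$$Y=\{\theta\in\mathbb R^W:\ p_{A,v}(\theta)=0\text{ for all }v\in J\}.$$
Then $X_\tau\subset Y$, and we make two observations.
\begin{enumerate}
\item $X_\tau$ is closed. By continuity, the pattern at a limit point arises from $\tau$ by replacing signs with zeros, so it equals $\tau$ by minimality.
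\item $X_\tau$ is open in $Y$. At the points of $Y$ near a point of $X_\tau$, the polynomials $p_{A,v}$ have the signs $\tau_v$. By \eqref{eq:pieces}, so do the functions $a_v$.
\end{enumerate}
Hence $X_\tau$ is a nonempty union of connected components of $Y$.

Choose $\mathcal F'\subset\mathcal F$ consisting of $W$ formulas that together contain $J$. The polynomial $p_{A,v}$ depends only on the part of $A$ below $v$. Therefore $Y$ is determined by $\mathcal F'$ and the restriction of $\tau$ to $\mathcal F'$, which is a pattern of $\mathcal F'$. By Milnor's theorem \cite{milnor}, a subset of $\mathbb R^W$ defined by polynomial equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{W-1}\le(2\Delta)^W$ connected components. Since the sets $X_\tau$ are disjoint, at most $(2\Delta)^W$ minimal patterns lead to the same $\mathcal F'$ and the same restriction. This proves \eqref{eq:key}.

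Let $N_k$ be the maximum of $N(\mathcal F)$ over forests of at most $W$ formulas of height at most $k$. Clearly $N_0=1$. For $k\ge1$, the roots of such a forest contribute at most $3^W$ choices of signs. Removing the roots leaves at most $2W$ formulas of height at most $k-1$. Applying \eqref{eq:key} if at least $W$ of them remain, we get
$$N_k\le3^W(6\Delta)^W\binom{2W}WN_{k-1}\le(72\Delta)^WN_{k-1}.$$
One more application of \eqref{eq:key} bounds the number of patterns of all $n$ formulas by $\binom nW(6\Delta)^WN_{h+1}$, and the lemma follows.
\end{proof}

\paragraph{Step 4: The VC dimension.}
Suppose that all $2^n$ labelings of $n\ge W$ input points are realized, and choose weights for each labeling. Subtract a small positive constant from the output, so that the labels are given by nonzero signs. After the normalization of Step 1, at least $2^{n-W}$ of the chosen networks have the same choice of signs. Let $\Theta$ be the set of their parameters $\theta$.

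By \eqref{eq:size} and Lemma \ref{lm:bal}, the $n$ outputs agree on $\Theta$ with formulas of height $O(\Lambda)$ and degree $\Delta$. Here $\Delta=\rho+1$ in general, and $\Delta=1$ for a fixed decoder. Lemma \ref{lm:count} gives
$$2^{n-W}\le(en/W)^W(72\Delta)^{CW\Lambda}.$$
Thus $n/W-\log_2(en/W)=O(\Lambda\ln(\Delta+1))$, and so $n=O(W\Lambda\ln(\Delta+1))$. The theorem is proved.

There are only $e^{O(W\ln W)}$ architectures of size at most $W$ with one input, and this factor is absorbed in the last count. So the two-sided estimates in Theorems \ref{th:tree} and \ref{th:reuse} remain valid if the architecture may depend on $f$, as it does in the adaptive network of \cite{y17}.

\section{Proof of Theorem \ref{th:reuse}}

Both lower bounds follow from Theorem \ref{th:vc} and \eqref{eq:vcerr}. For the upper bound we consult a cache $r$ times, spending three shared units on each consultation.

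\paragraph{Step 1: Encoding.}
Let $T,r,m$ be positive integers, and let $g$ be given by \eqref{eq:g} with $n=Trm$. Let $\gamma_b$, $0\le b<3^m$, be the continuous functions on $[0,1]$ that vanish at 0 and have slope $-1$, 0 or 1 on each interval $[\frac km,\frac{k+1}m]$. There is a continuous piecewise linear function $\Gamma$ with $O(3^m)$ breakpoints such that $\Gamma(2b+y)=\gamma_b(y)$ for all $b$ and $y\in[0,1]$.

For $x\in[\frac tT,\frac{t+1}T]$ put $p=r(Tx-t)$. With suitable digits $b_{t,i}\in\{0,\dots,3^m-1\}$,
\begin{equation}\label{eq:cache}
g(x)=g\Big(\frac tT\Big)+\frac1{Tr}\sum_{i=0}^{r-1}\Gamma\big(2b_{t,i}+\pi_{[0,1]}(p-i)\big).
\end{equation}
We store the digits in the integer $a_t=\sum_ib_{t,i}3^{m(r-1-i)}$.

\paragraph{Step 2: Network implementation.}
Trees of size $O(T)$ compute $p$, $g(t/T)$ and $a=a_t$ whenever $\dist(x,\frac1T\mathbb Z)\ge\delta$. For $i=0,\dots,r-1$ we then do the following.
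\begin{enumerate}
\item Compute $b=\lfloor a/3^{m(r-1-i)}\rfloor$. On the integers $0\le a<3^{m(r-i)}$ this agrees with a continuous piecewise linear function with $O(3^m)$ breakpoints.
\item Compute $y=2b+\pi_{[0,1]}(p-i)$ and the term $\Gamma(y)$ of \eqref{eq:cache}.
\item If $i<r-1$, replace $a$ by $a-3^{m(r-1-i)}b$.
\end{enumerate}
Only $p$ and the successive values of $a,b,y$ are shared. Let $F$ be the resulting sum \eqref{eq:cache}.

It remains to control $F$ near the points $t/T$. Let $g_1$ interpolate $g$ linearly at these points, and put $g_\pm=g_1\pm2\dist(x,\frac1T\mathbb Z)$, so that $g_-\le g\le g_+$. We output
$$\pi_{[g_-,g_+]}(F)=g_+-\sigma\big(g_+-g_--\sigma(F-g_-)\big),$$
using a separate tree for each occurrence of $g_\pm$. This differs from $g$ by at most $4\delta$ everywhere. The network has size $O(T+r3^m)$ and at most $3r+1$ shared units, and its decoder weights do not depend on $f$.

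With a small constant $c_2$, take
$$T=\lfloor c_2W\rfloor,\qquad r=\lfloor c_2(\rho+1)\rfloor,\qquad m=\Big\lceil\log_3\frac{eW}{\rho+1}\Big\rceil.$$
If $r=0$, then $\Lambda=O(\ln W)$ and the tree of Theorem \ref{th:tree} suffices. Otherwise the size is at most $W$, we have $3r+1\le\rho$, and the error is at most $2/(Trm)+4\delta$. Since $Trm\ge cW\Lambda$, the theorem follows.

\section{Proof of Theorem \ref{th:dim}}

In this section distances are taken in the maximum norm, and constants depend on $\nu$. For the lower bound, divide $[0,1]^\nu$ into $n^\nu$ cubes and take on each the distance to its boundary, with an arbitrary sign. An error below $1/(2n)$ forces VC dimension at least $n^\nu$, and Theorem \ref{th:vc} applies. For the upper bound we may assume that $W$ is large.

\paragraph{Step 1: Approximation by a maximum.}
The identity $\max(a,b)=b+\sigma(a-b)$ uses $a$ only once. Applying it repeatedly, with $a$ the running maximum, we implement the maximum of any number of trees by a tree of size proportional to their total size.

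The 1-Lipschitz functions on $[0,1]^\nu$ vanishing at the origin contain a uniform $\frac1m$-net of cardinality $2^{O(m^\nu)}$ \cite{kt}. Replace each element $\gamma$ of the net by $x\mapsto\max_y(\gamma(y)-|x-y|)$, where $y$ runs over the grid of step $\frac1m$. We obtain a $\frac2m$-net $\mathcal G$ of 1-Lipschitz functions with a common tree architecture of size $O(m^\nu)$.

Let $T=3^j$ and $\mathbf s(x)=(s_j(x_1),\dots,s_j(x_\nu))$, with $s_j$ from Section \ref{sec:tree}. This map is $T$-Lipschitz, and it is a similarity from each of the $T^\nu$ grid cubes $Q$ of side $1/T$ onto $[0,1]^\nu$. So for each $Q$ there are $a_Q\in\mathbb R$ and $\gamma_Q\in\mathcal G$ with $|f-a_Q-\frac1T\gamma_Q\circ\mathbf s|\le\frac2{Tm}$ on $Q$. Define
$$F(x)=\max_Q\Big(\frac1T\gamma_Q(\mathbf s(x))+a_Q-2\dist(x,Q)\Big).$$
Both $f$ and $\frac1T\gamma_Q\circ\mathbf s$ are 1-Lipschitz, so every term is at most $f(x)+\frac2{Tm}$. A term with $x\in Q$ is at least $f(x)-\frac2{Tm}$. Thus $\|f-F\|_\infty\le\frac2{Tm}$.

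\paragraph{Step 2: Tree implementation.}
Split the cubes into at most $2|\mathcal G|$ groups, each consisting of at most $\lceil T^\nu/|\mathcal G|\rceil$ cubes with the same $\gamma_Q$. By repeating cubes and groups we make both numbers exact, so that the architecture does not depend on $f$. Within each group, take the common term $\frac1T\gamma_Q\circ\mathbf s$ out of the maximum. This gives a tree of size
$$O\big(T^\nu+|\mathcal G|\,m^\nu2^j\big).$$
Since $2^j\le T^{2/3}$, the size is $O(T^\nu)$ for $m=\lfloor c(\ln T)^{1/\nu}\rfloor$ with a small $c$. Choosing $j$ as large as the size constraint allows, we have $T^\nu\asymp W$, and the error is $O((W\ln W)^{-1/\nu})$.

\end{document}
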